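# Kernel Interpolation in Structured Non-IID Settings: Sharp Rates and a Phase Transition in the Noise Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, minimum-norm interpolation with the Laplace kernel or a ReLU neural tangent kernel is inconsistent on i.i.d. noisy data. We determine its risk, up to logarithms, when the data are instead $k$ noisy views of each of $n$ random signals. The inputs are $d$-dimensional, and the noise moves each signal along a closed manifold of dimension $m<d/2$. Once $k$ exceeds $k_*=n^{m/(d-m)}$, the variance from uncorrelated label noise decays as $(k_*/k)^\gamma$. If $m\le d/3$, then $\gamma=1$: dependence acts as an explicit ridge, and a suitable split of the sample budget makes interpolation minimax optimal up to logarithms. If $m>d/3$ and the noise directions can cross, then $\gamma=(d-2m)/m$ and no split is optimal. The proof rests on an algebraic positivity identity that bounds Lagrange functions on arbitrary point sets, combined with a local decay estimate.

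## 1 Introduction

Kernel ridge regression (KRR) describes the training of very wide neural networks (Jacot et al., 2018). Its ridgeless limit is therefore a standard model for benign overfitting, in which a predictor fits noisy labels exactly and still generalizes. This can happen in high dimension (Bartlett et al., 2020; Liang and Rakhlin, 2020). In fixed dimension and with i.i.d. data, it fails for the Laplace kernel and for the ReLU neural tangent kernel (NTK) (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023; Li et al., 2024).

Many data sets, however, contain several views of each underlying object. Zhang et al. (2025) modeled this by pairing each of $n$ signals with $k$ noise draws, and asked whether the resulting dependence helps or hurts KRR. Their upper bound needs a ridge above $n^{-\beta}$, where $\beta$ is the eigenvalue decay exponent. Its variance term lies between those of $n$ and of $nk$ independent samples. For smaller ridges they give a variance lower bound of order roughly $\sigma^2/k$, which leaves the outcome open when $k$ grows.

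Two difficulties arise in this regime. First, the empirical covariance operator no longer approximates the population one, so concentration cannot bound the variance from above. Second, the sample is very uneven. It is dense along some directions and sparse along others, and views of different signals can nearly collide.

**Notations.** Let $N=nk$ and $L=\log N$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the model and kernel. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $L$. We write $\|\cdot\|_t$ for the Sobolev $H^t$ norm, so $\|\cdot\|_0$ is the $L^2$ norm. A set is $t$-dense if every point lies within distance $t$ of it.

### 1.1 Our Main Results

Let the observations be $g(x_i,u_{ij})$, with inputs of dimension $d$ and noise of dimension $m$. Let $\tilde r$ be the correlation between label errors that share a signal.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Let $m<d/2$ and $k\ge k_*=n^{m/(d-m)}$. For targets of relative smoothness $s\in[1,2]$, the excess risk of interpolation is, up to logarithms,*

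$$
\underbrace{n^{-\frac{(d+1)s}{d-m}}}_{\text{Bias}}+\underbrace{\sigma^2\Big[\tilde r+(1-\tilde r)\Big(\frac{k_*}{k}\Big)^{\gamma}\Big]}_{\text{Variance}},\qquad \gamma=\min\Big\{1,\frac{d-2m}{m}\Big\}.
$$

*For $m>d/3$, the lower bound assumes that the noise directions can cross.*

Dependence can therefore help decisively. With the same kernel, marginal law and number of labels, interpolation is inconsistent on independent data and converges polynomially on dependent data. The data model stays fixed as $n$ and $k$ grow, and the learner chooses none of the points.

Our contributions are the following.

- We prove matching bounds for the interpolation risk and locate a phase transition at $m=d/3$, caused by near-collisions between views of different signals.
- For $m\le d/3$ and uncorrelated label errors, we give the learning curve down to zero ridge. Dependence supplies an implicit ridge of size $n^{-(d+1)/(d-m)}$.
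- We prove two deterministic bounds for Lagrange functions. The first needs no separation between the points.

## 2 Related Works

**Theoretical Analysis of Kernel Interpolation.** The negative results above extend to grids (Beaglehole et al., 2023) and to other Sobolev norms (Karhadkar et al., 2026). Benign overfitting in fixed dimension has been obtained by changing the estimator. Belkin et al. (2019) use singular local weights, and Haas et al. (2023) add a shrinking spike to the kernel. We keep the standard kernel and study the effect of random dependent sampling.

**Learning under Non-i.i.d. Data.** The closest work is Zhang et al. (2025), which extends the learning curves of Li et al. (2023) to the signal–noise model. Cai and Yuan (2011) found a phase transition in the number of repeated measurements for estimating a mean curve. Atanasov et al. (2024) treat correlated samples, and George et al. (2025) treat several noise draws per sample. Both work in limits where the dimension grows.

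**Analysis of Lagrange Functions.** Hangelbroek et al. (2010), building on an energy argument of Matveev, prove decay of Lagrange functions for quasi-uniform points. Our local estimate is a commutator version of that argument. Mayboroda and Maz'ya (2014) bound derivatives of polyharmonic solutions in arbitrary domains by testing the equation against a singular weight. We borrow this idea and implement it through a kernel identity that holds in every dimension.

## 3 Theoretical Setup

### 3.1 Structured Non-i.i.d. Data

**Data model.** The input space $\mathcal G\subset\mathbb R^D$, signal space $\mathcal X$ and noise space $\mathcal U$ are smooth compact manifolds without boundary, with $\dim\mathcal G=d>m=\dim\mathcal U\ge1$. The signal $x$ and noise $u$ are independent, with densities bounded above and away from zero. The map $g:\mathcal X\times\mathcal U\to\mathcal G$ is smooth, and each $g(x,\cdot)$ is an embedding. Its image $M_x$ is the *orbit* of $x$.

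**Training data generation.** Draw all $x_i$ and $u_{ij}$ independently, for $i\le n$ and $j\le k$, and set

$$g_{ij}=g(x_i,u_{ij}),\qquad y_{ij}=f^*(g_{ij})+\epsilon_{ij},\qquad G=\{g_{ij}\}.$$

Given the signals and noises, the errors $\epsilon_{ij}$ have mean zero and variance $\sigma^2$. Their correlation is $\tilde r\in[0,1]$ within a group and zero across groups.

**Example 3.1** (Unknown phase). A unit vector $x\in\mathbb C^{(d+1)/2}$ is received as $e^{\mathrm iu}x$ with a uniform phase $u$. Here $\mathcal G=S^d$ and $m=1$.

**Example 3.2** (Additive noise). On the flat torus, let $x$ be uniform and $g=x+u$, with $u$ drawn from a closed $m$-dimensional submanifold.

### 3.2 Kernel Ridge Regression and Interpolation

For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$, let

$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1N\sum_{i,j}(y_{ij}-f(g_{ij}))^2+\lambda\|f\|_{\mathcal H}^2 .$$

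The limit $\hat f_0=\sum y_{ij}w_{ij}$ is the minimum-norm interpolant. The *Lagrange function* $w_{ij}$ is the function of least norm that equals one at $g_{ij}$ and zero on the rest of $G$. We write $I$ for the orthogonal projection in $\mathcal H$ that sends a function to its interpolant on $G$.

Let $\mu$ be the law of $g(x,u)$. Define operators on $\mathcal H$ by $\langle Tf,f\rangle_{\mathcal H}=\int f^2d\mu$ and $\langle T_Gf,f\rangle_{\mathcal H}=N^{-1}\sum f(g_{ij})^2$. Let $(\lambda_i,e_i)$ be the eigenpairs of $T$, normalized in $L^2(\mu)$. The space $[\mathcal H]^s$ has squared norm $\sum_i\lambda_i^{-s}\langle f,e_i\rangle_{L^2(\mu)}^2$. We study the expected risk

$$\mathcal R(\lambda)=\sup_{\|f^*\|_{[\mathcal H]^s}\le1}\mathbb E\|\hat f_\lambda-f^*\|_{L^2(\mu)}^2,\qquad 1\le s\le2 .$$

### 3.3 Assumptions and Definitions

**Assumption 3.3.**

- *Marginal law.* The density of $\mu$ is bounded above and away from zero.
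- *Laplace-type kernel.* $K(z,z')=\kappa(|z-z'|)$, where $\kappa$ is smooth on $[0,\operatorname{diam}\mathcal G]$ and $\kappa'(0)<0$. Also $\mathcal H=H^p(\mathcal G)$ with equivalent norms, where $p=(d+1)/2$.
- *Sample sizes.* $n$ is large and $k\le n^A$ for an arbitrary fixed $A$.

We normalize $\kappa'(0)=-1$. Appendix E checks the kernel condition for the Laplace kernel and the NTK. By Weyl's law, $\lambda_i\asymp i^{-\beta}$ with $\beta=(d+1)/d$. Set

$$\rho=n^{-1/(d-m)},\qquad k_*=\rho^{-m},\qquad \lambda_*=\max\{\rho,N^{-1/d}\}^{d+1}.$$

The length $\rho$ is the typical spacing between orbits, and $N\rho^d=k/k_*$.

**Definition 3.4** (Crossing). The model is *crossing* if there are $(x,u)$ and $(x',u')$ with the same image $z$, such that $g$ is a submersion at both and $T_zM_x\cap T_zM_{x'}=\{0\}$.

Example 3.2 is crossing when $u$ lies on a product of $m$ small circles in disjoint coordinate planes.

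## 4 Main Results

Since $\hat f_\lambda$ is linear in the labels, $\mathcal R(\lambda)=\mathrm{Bias}^2(\lambda)+\mathrm{Var}(\lambda)$. The first term is the worst-case expected error on noiseless labels. The second does not depend on $f^*$.

**Theorem 4.1.** *Under Assumption 3.3, let $2m<d$, $k\ge k_*$ and $\gamma=\min\{1,(d-2m)/m\}$. Then*

$$\mathrm{Bias}^2(0)=\tilde\Theta\big(n^{-\frac{(d+1)s}{d-m}}\big),\qquad \mathrm{Var}(0)=\sigma^2\,\tilde O\big(\tilde r+(1-\tilde r)(k_*/k)^\gamma\big).$$

*If $3m\le d$, or if the model is crossing, then $\tilde O$ can be replaced by $\tilde\Theta$.*

Interpolation thus averages out the label noise specific to each view, while noise shared by a group remains. The next result covers positive ridges.

**Theorem 4.2.** *Under Assumption 3.3, let $\tilde r=0$, and suppose that $3m\le d$ or $k\le k_*$. There is $c>0$ such that, uniformly over $0\le\lambda\le c$,*

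$$\mathcal R(\lambda)=\tilde\Theta\Big((\lambda+\lambda_*)^s+\frac{\sigma^2}{N}(\lambda+\lambda_*)^{-1/\beta}\Big).$$

This is the usual learning curve of $N$ independent samples, evaluated at ridge $\lambda+\lambda_*$. For $k\le k_*$ it gives $\mathrm{Var}(0)=\tilde\Theta(\sigma^2)$, so the threshold $k_*$ is sharp up to logarithms.

**Corollary 4.3.** *Fix $\sigma>0$, $\tilde r=0$ and $2m<d$. If $3m>d$, assume that the model is crossing. Then*

$$\min_{nk\le N}\mathcal R(0)=\tilde\Theta\big(N^{-\gamma\beta s/(\beta s+\gamma)}\big).$$

*This matches the minimax rate $N^{-\beta s/(\beta s+1)}$ for Gaussian errors if and only if $3m\le d$.*

**Remark 4.4.** If $\mathcal U$ has a smooth boundary and $\tilde r=0$, the upper bounds of Theorem 4.1 hold with the extra variance term $\tilde O(\sigma^2k^{1-1/m}/k_*)$. For views along arcs, this term is $\tilde O(\sigma^2n^{-1/(d-1)})$ and tends to zero.

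### 4.1 Implication to Denoising Score Learning

The benefit disappears when the noise fills all $d$ dimensions. The following statement allows arbitrary dependence between the labels.

**Theorem 4.5.** *Let $\mu$ and $K$ satisfy Assumption 3.3. Let the pairs $(g_{ij},y_{ij})$ share one law, with $\mathbb Ey^2<\infty$, $f^*=\mathbb E[y\mid g]\in\mathcal H$ and $\mathbb E(y-f^*(g))^2>0$. Suppose that, given any one pair, every other input has a conditional density bounded by a constant. Then $\mathbb E\|\hat f_0-f^*\|^2_{L^2(\mu)}\ge c>0$ for all $n$ and $k$.*

This covers denoising score learning on the torus at a fixed noise level, where $g=x+u$, the noise $u$ is an isotropic Gaussian, and $y$ is a coordinate of $u$. No number of noise draws makes interpolation consistent there.

## 5 Proof Details

**Proof roadmap for Theorem 4.1.** The bias is governed by the gaps between orbits. The variance from uncorrelated errors is $\sigma^2\,\mathbb E\sum\|w_{ij}\|^2_{L^2(\mu)}$. Views of one signal have spacing about $h=k^{-1/m}$. We show that a point at distance $r\in[h,\rho]$ from the other orbits contributes at most about $\rho^d(h/r)^{2m}$. Such points make up a fraction at most about $(r/\rho)^{d-m}$ of the sample. Comparing the exponents $2m$ and $d-m$ gives the transition at $m=d/3$. An explicit test function shows that near-collisions attain the bound.

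### 5.1 Key Proof Techniques

Let $B_t\subset\mathbb R^d$ be the ball of radius $t$ about $0$. A *regular chart* is a chart $B_4\to\mathcal G$ from a fixed family with uniformly bounded derivatives of each order and uniformly Lipschitz inverses. We identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$.

**Lemma 5.1.** *Let $G\subset\mathcal G$ be finite, and let $0<\ell\le1$ satisfy*

$$\|f\|_0\lesssim\ell^p\|f\|_{\mathcal H}\quad\text{for all }f\in\mathcal H\text{ vanishing on }G.\tag{1}$$

*Let $w$ be the Lagrange function of $g_0\in G$.*

*(a) We have $\|w\|_0^2\lesssim\ell^d$.*

*(b) Let $2m<d$ and $0<q\le h\le r\le\ell/8$. In a regular chart centered at $g_0$, suppose that $G\cap B_{2r}\subset\mathbb R^m$ and $G\cap B_q=\{0\}$. Suppose also that every point of $\mathbb R^m\cap B_{2r}$ is within $h$ of $G\cap\mathbb R^m$. Then*

$$\|w\|_0^2\lesssim\ell^d\,\frac hq\Big(\frac hr\Big)^{2m}\log^2\frac1h .$$

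**Key proof insight of Lemma 5.1.** By duality, it suffices to bound one coefficient of the interpolant of a function in $H^{2p}$.

**Step 1: Weighted positivity.** Put $g_0$ at the origin of $\mathbb R^D$ and let $\Gamma(z,z')=|z|+|z'|-|z-z'|$, a positive semidefinite kernel. Expanding $\Gamma^2$ gives

$$\Gamma(z,z')\Big(\frac1{|z|}+\frac1{|z'|}\Big)=\frac{\Gamma(z,z')^2}{2|z||z'|}+1+\frac{z\cdot z'}{|z||z'|}.\tag{2}$$

All three terms on the right are positive semidefinite. The constant term controls the coefficient at $g_0$. The first term controls the residual at every distance from $g_0$.

**Step 2: Decay along the orbit.** We build a Lagrange function on the orbit alone and multiply it by coordinate monomials. Each commutator with a coordinate gains a factor $h$. Together with Step 1, this yields the factor $(h/r)^{2m}$.

**Comparison to the energy bound.** Comparing $w$ with a bump of radius $q$ gives only $\|w\|_0^2\lesssim\ell^d\cdot\ell/q$, which worsens as views are added. Part (a) removes the factor $\ell/q$, and part (b) shows that added views reduce the norm.

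## 6 Conclusion and Limitations

For Laplace-type kernels and noise of dimension $m<d/2$, repeated views replace explicit regularization. They do so at the optimal rate when $m\le d/3$, and at a strictly slower rate in crossing models with $m>d/3$.

Three limitations remain. The rates are sharp only up to logarithms. We do not treat smoother kernels. We also leave open the case $d/2\le m<d$ with $k>k_*$, where random orbits can intersect.

# Appendix

Appendix A derives the main results from Lemma 5.1. Appendices B and C contain the probabilistic and analytic tools, and Appendix D proves Lemma 5.1. Throughout, $\chi_t=\chi_1(\cdot/t)$ is a smooth cutoff with values in $[0,1]$, equal to one on $B_t$ and supported in $B_{2t}$.

## A Detailed Proofs

We use the lengths $\ell,h$ and the event $\mathcal E$ of Lemma B.1. Note that $\ell^{d+1}=\tilde\Theta(\lambda_*)$. Write $M_i=M_{x_i}$.

### A.1 Bias-Variance Decomposition

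Let $\Psi_\lambda=\lambda(T_G+\lambda)^{-1}$ and $\Psi_0=1-I$. The error on noiseless labels is $-\Psi_\lambda f^*$. With $W_i=\sum_jw_{ij}$,

$$\mathrm{Var}(0)\asymp\sigma^2\Big[(1-\tilde r)\,\mathbb E\sum_{i,j}\|w_{ij}\|_0^2+\tilde r\,\mathbb E\sum_i\|W_i\|_0^2\Big].\tag{3}$$

Condition (1) always holds with $\ell=1$. By Lemma 5.1(a), both sums in (3) are therefore $O(N^2)$ almost surely. The squared bias is always $O(1)$. Since $\mathbb P(\mathcal E^c)\lesssim N^{-8}$, the event $\mathcal E^c$ is negligible in every upper bound below.

### A.2 Bounds for the Bias Term

We show that $\mathrm{Bias}^2(\lambda)=\tilde\Theta((\lambda+\lambda_*)^s)$ for $0\le\lambda\le c$.

*Upper bound.* Put $\bar\lambda=\lambda\vee\ell^{d+1}$. Since $\Psi_\lambda\preceq\Psi_{\bar\lambda}$, inequality (6) gives $\|T^{1/2}\Psi_\lambda^{1/2}\|^2\lesssim\bar\lambda$ on $\mathcal E$. Write $f^*=T^{(s-1)/2}f_0$ with $\|f_0\|_{\mathcal H}\le1$. As in Li et al. (2023), we use Cordes' inequality $\|P^tQ^t\|\le\|PQ\|^t$, valid for positive operators and $t\in[0,1]$. Together with $\Psi_\lambda\preceq1$, it gives

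$$\|\Psi_\lambda f^*\|_{L^2(\mu)}\le\|T^{1/2}\Psi_\lambda^{1/2}\|\,\|\Psi_\lambda^{(s-1)/2}T^{(s-1)/2}\|\lesssim\bar\lambda^{s/2}.$$

*Lower bound.* Take $\asymp t^{-d}$ disjoint bumps $\psi_l$ of height one and radius $t=c'\lambda_*^{1/(d+1)}$. The sample meets at most $\min\{N,Cnt^{-m}\}$ of their supports, which is less than half for small $c'$. The operator $\Psi_\lambda$ fixes every other bump. By Lemma C.3(i), the functions $c''t^{ps}\sum_l\pm\psi_l$ lie in the unit ball of $[\mathcal H]^s$. Averaging over the signs gives $\mathrm{Bias}^2\gtrsim t^{2ps}\asymp\lambda_*^s$. This holds for all $n$ and $k$.

For $\lambda>0$, choose $i$ with $\lambda\lesssim\lambda_i\le\lambda/4$. Let $\tilde f$ be the fit to noiseless labels from $e_i$. Comparison with the zero function gives $\lambda\,\mathbb E\|\tilde f\|_{\mathcal H}^2\le1$, so $\mathbb E\langle\tilde f,e_i\rangle^2_{L^2(\mu)}\le1/4$. Taking $f^*=\lambda_i^{s/2}e_i$ gives $\mathrm{Bias}^2\gtrsim\lambda^s$.

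### A.3 Spectral Bounds for the Variance Term

For uncorrelated errors, the conditional variance divided by $\sigma^2$ is

$$V(\lambda)=N^{-1}\operatorname{tr}\big(T\,T_G(T_G+\lambda)^{-2}\big).$$

It is nonincreasing in $\lambda$, with limit $V(0)=\sum\|w_{ij}\|^2_{L^2(\mu)}$. On $\mathcal E$, if $\lambda\ge\ell^{d+1}$, then (6) gives

$$V(\lambda)\le N^{-1}\operatorname{tr}\big(T(T_G+\lambda)^{-1}\big)\lesssim N^{-1}\operatorname{tr}\big(T(T+\lambda)^{-1}\big)\lesssim\lambda^{-1/\beta}/N.\tag{4}$$

For the lower bound, fix a large $C'$. By (6) and the min-max principle, $T_G$ has $\gtrsim\bar\lambda^{-1/\beta}$ eigenvalues $\hat\lambda\ge C'\bar\lambda$, provided $\lambda\le c$. Their unit eigenvectors satisfy $\langle Tv,v\rangle\gtrsim\hat\lambda$, again by (6). Each contributes $\gtrsim1$ to the trace, so

$$V(\lambda)\gtrsim\bar\lambda^{-1/\beta}/N\qquad(0\le\lambda\le c).\tag{5}$$

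For $\lambda=0$ and $k\ge k_*$, the right side is $\tilde\Theta(k_*/k)$.

### A.4 Upper Bound for Uncorrelated Errors

In A.4–A.6 we assume $2m<d$ and $k\ge k_*$, so that $\rho\le\ell=\tilde O(\rho)$. Define

$$q_{ij}=h\wedge\min_{j'\ne j}|g_{ij}-g_{ij'}|,\qquad r_{ij}=\rho\wedge\min_{i'\neq i}\operatorname{dist}(g_{ij},M_{i'}).$$

By compactness, there is a regular chart centered at $g_{ij}$ that maps $\mathbb R^m\cap B_4$ onto the part of $M_i$ in its image. Apply Lemma 5.1(b) with parameters $(cq_{ij},Ch,cr_{ij})$ when $cr_{ij}\ge Ch$, and part (a) otherwise. On $\mathcal E$,

$$\|w_{ij}\|_0^2\lesssim L^2\ell^d\,\frac h{q_{ij}}\min\{1,h/r_{ij}\}^{2m}.$$

Given $(x_i,u_{ij})$, the variables $q_{ij}$ and $r_{ij}$ are independent. We have $\mathbb P(q_{ij}<t)\lesssim kt^m$, and Lemma B.1(i) gives $\mathbb P(r_{ij}<t)\lesssim(t/\rho)^{d-m}$. Integrating these tails,

$$\mathbb E\big[h/q_{ij};\,q_{ij}\ge N^{-10}\big]\lesssim L^2,\qquad \mathbb E\min\{1,h/r_{ij}\}^{2m}\lesssim L\,(h/\rho)^{\min\{2m,d-m\}}.$$

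Since $N\rho^d=k/k_*$ and $(h/\rho)^m=\tilde\Theta(k_*/k)$, we obtain $\mathbb E\sum\|w_{ij}\|_0^2=\tilde O((k_*/k)^\gamma)$.

For Remark 4.4, extend $g$ smoothly across $\partial\mathcal U$ to construct the charts, and include $\operatorname{dist}(u_{ij},\partial\mathcal U)$ in the minimum defining $r_{ij}$. This adds $O(h)$ to the second expectation. The sum therefore increases by $\tilde O(hk/k_*)$.

### A.5 Lower Bound from Near-Collisions

Assume the model is crossing, and work in a chart around the point $z$ of Definition 3.4. The two tangent spaces span a subspace $\Pi$ of dimension $2m<d$. Take small neighborhoods $A_1,A_2$ of the two preimages. Since $g$ is a submersion there, the law of $g(x,u)$ restricted to either neighborhood has density bounded below near $z$.

Put $h_0=c_0k^{-1/m}$. Call a pair $(z_1,z_2)=(g_{ij},g_{i'j'})$ with $i\ne i'$ *good* if:

1. $(x_i,u_{ij})\in A_1$ and $(x_{i'},u_{i'j'})\in A_2$;
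2. $\Delta=z_2-z_1$ has length $t\le h_0$ and makes an angle of at least $\pi/4$ with $\Pi$;
3. no other view of these two signals lies within $C_2h_0$ of $z_2$;
4. no other orbit comes within $c_1\rho$ of $z_2$.

We choose $C_1$ (used below) large, then $C_2\gg C_1$, then $c_1$ small, and finally $c_0$ small. Conditions 1–2 have probability $\gtrsim h_0^d$. Given them, conditions 3 and 4 each fail with probability at most $1/4$. The expected number of good pairs is therefore $\gtrsim N^2h_0^d$. Distinct good pairs have distinct second points.

*Claim: for a good pair, $\|w_{z_2}\|_0^2\gtrsim\rho^d$.*

Let $\varphi_1,\varphi_2$ parametrize the two orbits locally, with $\varphi_l(0)=z_l$. Introduce coordinates $y=(y_1,y_2,\nu,y_3)$ by

$$y\mapsto\varphi_1(y_1)+\varphi_2(y_2)-z_2+\nu\Delta/t+y_3,$$

where $y_3$ is orthogonal to $\Delta$ and to both tangent spaces. This is a diffeomorphism with uniform bounds on a ball of fixed radius. The first orbit is the $y_1$-plane. The second is the $y_2$-plane shifted to $\nu=t$.

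Let $f=\nu\chi_{\rho'}(y)$, where $\rho'\asymp\rho$ is small enough that the support avoids the other orbits. On $G$, this function equals $t\chi_{\rho'}$ on the second orbit and zero elsewhere. By Lemma C.3(i), $f=\mathsf K\phi$ with $\|\phi\|_0\lesssim\|f\|_{d+1}\lesssim\rho^{-d/2}$.

Write $F=If=\sum_gb_gK(\cdot,g)$. Then $b_g=\langle F,w_g\rangle_{\mathcal H}=\int w_g\phi$. Since $F(z_2)-F(z_1)=t$, Hölder continuity of order $1/2$ gives $\|F\|_{\mathcal H}\ge c_2\sqrt t$.

Choose a smooth function $\eta$ on the unit sphere, equal to one near the $y_2$-plane and zero on the $y_1$-plane. Let $\psi=(\chi_{\rho'}-\chi_{C_1t})\,\eta(y/|y|)$. Summing over dyadic annuli gives $\|\psi\|_{\mathcal H}\lesssim(C_1t)^{-1/2}$. By condition 3, $f=t\psi$ on $G\setminus\{z_2\}$. Also $f(z_2)=t$ and $\psi(z_2)=0$. Hence, for $C_1$ large,

$$\|F\|_{\mathcal H}^2=\sum_gb_gf(g)=tb_{z_2}+t\langle F,\psi\rangle_{\mathcal H}\le tb_{z_2}+\tfrac12\|F\|_{\mathcal H}^2 .$$

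Thus $b_{z_2}\ge c_2^2/2$, and $\|w_{z_2}\|_0\ge b_{z_2}/\|\phi\|_0\gtrsim\rho^{d/2}$. This proves the claim. Summing over good pairs,

$$\mathbb E\sum\|w_{ij}\|_0^2\gtrsim N^2h_0^d\rho^d\asymp(k_*/k)^{(d-2m)/m}.$$

### A.6 Bounds for Shared Errors

We show that $\mathbb E\|W_i\|_0^2=\tilde\Theta(1/n)$. Put $J=d-m$, so that $J\ge p$ and $\rho^J=1/n$. Let $\delta(z)$ and $\delta'(z)$ be the distances from $z$ to $M_i$ and to the other orbits. Let $F_i$ be the union of the other orbits and $\{\delta\ge\rho\}$.

Every closed $F\subset\mathbb R^D$ has a regularized distance $\Delta_F\asymp\operatorname{dist}(\cdot,F)$, smooth off $F$, with $|\partial^\alpha\Delta_F|\lesssim\Delta_F^{1-|\alpha|}$ (Stein, 1970, Chapter VI). The function $\psi_i=\chi_1(\Delta_{M_i}/\Delta_{F_i})$ equals one on $M_i$ and zero on $F_i$, so $W_i=I\psi_i$. Its derivatives of order $j$ are $\lesssim\min\{\rho,\delta+\delta'\}^{-j}$.

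On $\mathcal E$ we have $\delta+\delta'\ge N^{-10}$. For $\delta(z)\le\rho$, Lemma B.1(i) gives

$$\mathbb E\big[\min\{\rho,\delta+\delta'\}^{-2J}\mathbf 1_{\mathcal E}\mid x_i\big]\lesssim\rho^{-J}(\delta\vee N^{-10})^{-J}.$$

The tube $\{\delta\le t\}$ in $\mathcal G$ has volume $\lesssim t^J$. Therefore $\|\psi_i\|_0^2\lesssim\rho^J$ and $\mathbb E[\|\psi_i\|_J^2;\mathcal E]\lesssim L\rho^{-J}$. Interpolating between these norms gives $\mathbb E[\|\psi_i\|_p^2;\mathcal E]\lesssim L\rho^{-m-1}$.

Applying (1) to $\psi_i-W_i$ gives $\|W_i\|_0^2\lesssim\|\psi_i\|_0^2+\ell^{d+1}\|\psi_i\|_p^2$, which proves the upper bound.

For the lower bound, with probability at least $1/2$ the event $\mathcal E$ holds and $\|W_i\|_p^2\lesssim L\rho^{-m-1}$. The views of $x_i$ then contain a $\rho$-separated set of size $\gtrsim(L\rho)^{-m}$, on which $W_i=1$. By (9), for $t\le\rho$,

$$(L\rho)^{-m}\lesssim t^{-d}\|W_i\|_0^2+tL\rho^{-m-1}.$$

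Taking $t=c\rho L^{-m-1}$ gives $\|W_i\|_0^2\gtrsim\rho^JL^{-C}$.

### A.7 Proofs of the Main Results

**Theorem 4.1** follows from A.2 and (3). The upper bound for the first sum in (3) is A.4. Its lower bound is (5) when $3m\le d$, and A.5 otherwise. The second sum is treated in A.6. ∎

**Theorem 4.2.** The bias is given by A.2, and the variance lower bound is (5). The upper bound is (4) when $\lambda\ge\ell^{d+1}$. For smaller $\lambda$, use $V(\lambda)\le V(0)$. If $k\ge k_*$ and $3m\le d$, then A.4 gives $\mathbb EV(0)=\tilde O(k_*/k)$. If $k\le k_*$, then Lemma 5.1(a) gives $V(0)\lesssim N\ell^d=\tilde O(1)$ on $\mathcal E$. Both bounds equal $\tilde O(\lambda_*^{-1/\beta}/N)$. ∎

**Corollary 4.3.** Theorem 4.1 gives risk $\tilde\Theta(\rho^{d\beta s}+(nk\rho^d)^{-\gamma})$. This is minimized at $nk\asymp N$ and $\rho^d\asymp N^{-\gamma/(\beta s+\gamma)}$. Splits with $k<k_*$ are worse by Theorem 4.2. Splits with $n\le N^{1/A}$, for $A$ large, are worse by the bias lower bound.

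With independent Gaussian errors, the KL divergence between the sample laws under $f$ and $f'$ is $nk\|f-f'\|^2_{L^2(\mu)}/(2\sigma^2)$, exactly as for i.i.d. inputs. The usual Fano bound over signed bumps (Tsybakov, 2009, Section 2.6) therefore gives the lower rate $N^{-\beta s/(\beta s+1)}$ for every estimator and split. Theorem 4.2 with $k=1$ and a tuned ridge attains it up to logarithms. ∎

**Theorem 4.5.** We follow Rakhlin and Zhai (2019), whose argument needs only the laws of pairs. Index the sample by $l\le N$. Let $q_l$ be the nearest-neighbor distance of $g_l$, capped at $N^{-1/d}$. Then $\mathbb P(q_l<t\mid g_l,y_l)\lesssim Nt^d$.

Place a bump of height $y_l$ and radius $cq_l$ at each point. The supports are disjoint, so the sum has squared $H^j$ norm $\lesssim\sum y_l^2q_l^{d-2j}$ for integers $j$. By interpolation this also holds for $j=p$. Since $d\ge2$, we get $\mathbb E\|\hat f_0-f^*\|_p^2\lesssim N^{1+1/d}$.

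Apply (9) to $\hat f_0-f^*$ and the points with $q_l\ge t:=\varepsilon N^{-1/d}$. For small $\varepsilon$, taking expectations gives

$$N\lesssim\varepsilon^{-d}N\,\mathbb E\|\hat f_0-f^*\|_0^2+\varepsilon N.$$

A sufficiently small constant $\varepsilon$ completes the proof. ∎

## B Concentration Lemmas

**Lemma B.1.** *For a large constant $C$, let $\ell=C\max\{(L/n)^{1/(d-m)},(L/N)^{1/d}\}$ and $h=C(L/k)^{1/m}$.*

*(i) For every $z\in\mathcal G$, $\mathbb P(\operatorname{dist}(z,M_x)\le t)\lesssim t^{d-m}$.*

*(ii) There is an event $\mathcal E$ of probability $1-O(N^{-8})$ on which*

$$T\preceq C''(T_G+\ell^{d+1}),\qquad T_G\preceq C''(T+\ell^{d+1}).\tag{6}$$

*In particular, (1) holds. On $\mathcal E$, the views of each signal are also $h$-dense in its orbit and $N^{-10}$-separated. If $2m<d$, distinct orbits are $N^{-10}$-separated.*

*Proof.* (i) If $M_x$ meets $B(z,t)$, then $\mathbb P(g\in B(z,2t)\mid x)\gtrsim t^m$. Compare this with $\mu(B(z,2t))\lesssim t^d$.

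(ii) Fix a ball $Q$ of radius $\ell$. The variables $\mathbb P(g\in Q\mid x_i)$ are independent, are at most $O(\ell^m)$, and have mean $\asymp\ell^d$. By Chernoff's inequality their average is $\asymp\ell^d$, except with probability $2e^{-cn\ell^{d-m}}$. Given the signals, the indicators $\mathbf 1\{g_{ij}\in Q\}$ are independent. Their average is then $\asymp\ell^d$, except with probability $2e^{-cN\ell^d}$. A union bound over the balls of Lemma C.2, followed by (8), gives (6).

A ball of radius $h/2$ centered on an orbit contains none of its views with probability at most $e^{-ckh^m}$. A union bound over nets gives density. Two given views of one signal are within $t$ with probability $\lesssim t^m$. Finally, covering one orbit by $O(t^{-m})$ balls and using (i), two orbits are within $t$ with probability $\lesssim t^{d-2m}$. Union bounds at $t=N^{-10}$ give both separation claims. ∎

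## C Auxiliary Lemmas

Here the domain is $\mathbb R^j$, or $\mathcal G$ with $j=d$, and $p_j=(j+1)/2$. We use the following standard facts.

- $H^{p_j}$ embeds in $C^{1/2}$.
- A bump of height one and radius $R\le1$ has $H^t$ norm $\lesssim R^{j/2-t}$ for $t\ge0$.
- For $t>0$, restriction to a submanifold of codimension $l$ maps $H^{t+l/2}$ onto $H^t$, with a bounded right inverse.

**Lemma C.1** (Localization). *Let $\Omega$ range over a bounded subset of the smooth functions supported in $B_8$. For $R\le1$, $t>j/2$ and $0\le t'\le t$,*

$$\|\Omega(\cdot/R)f\|_{t'}\lesssim R^{j/2-t'}\sup_{B_{8R}}|f|+R^{t-t'}\|f\|_t .$$

*In particular,*

$$\|\Omega(\cdot/R)(f-f(0))\|_{p_j}\lesssim\|f\|_{p_j}.\tag{7}$$

*Proof.* The $H^t(B_8)$ norm is equivalent to the $L^2$ norm plus the top-order seminorm. Apply this to $f(R\,\cdot)$ and rescale. For (7), apply it to $f(R\,\cdot)-f(0)$ and use the embedding in $C^{1/2}$. ∎

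**Lemma C.2** (Sampling). *Let $t\le1$, and let $Q$ range over the balls of radius $t$ around a maximal $t$-separated set. Then*

$$\|f\|_0^2\lesssim t^j\sum_Q\inf_Qf^2+t^{j+1}\|f\|_{p_j}^2,\qquad t^j\sum_Q\sup_Qf^2\lesssim\|f\|_0^2+t^{j+1}\|f\|_{p_j}^2.\tag{8}$$

*Consequently,*

$$\sum_{z\in Z}f(z)^2\lesssim t^{-j}\|f\|_0^2+t\|f\|_{p_j}^2\quad\text{if }Z\text{ is }t\text{-separated},\tag{9}$$

$$\|f\|_{t'}\lesssim t^{p_j-t'}\|f\|_{p_j}\quad\text{if }f\text{ vanishes on a }t\text{-dense set and }0\le t'\le p_j.\tag{10}$$

*Proof.* On a unit ball, the oscillation of $f$ is bounded by a constant times the sum of its $H^1$ and $H^{p_j}$ seminorms. Rescale and sum over the balls, which have bounded overlap. Interpolating the $H^1$ norm gives, for every $\varepsilon>0$,

$$t^j\sum_Q(\operatorname{osc}_Qf)^2\lesssim t^2\|f\|_1^2+t^{j+1}\|f\|^2_{p_j}\le\varepsilon\|f\|_0^2+C_\varepsilon t^{j+1}\|f\|_{p_j}^2 .$$

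Taking $\varepsilon$ small proves (8). This implies (9) and the case $t'=0$ of (10). The other cases follow by interpolation. ∎

For a finite measure $\omega$, let $\mathsf K\omega=\int K(\cdot,z)\,d\omega(z)$. We identify a function $\phi$ with the measure $\phi\,d\mathrm{vol}$. Then $\langle\mathsf K\omega,f\rangle_{\mathcal H}=\omega(f):=\int f\,d\omega$.

Let $\mathrm{Op}^t$ be the pseudodifferential operators on $\mathbb R^j$ whose symbols satisfy $|\partial_y^\alpha\partial_\xi^{\alpha'}\mathsf a|\lesssim(1+|\xi|)^{t-|\alpha'|}$. We use these facts (Hörmander, 1985, Chapter 18; Beals, 1977).

- An element of $\mathrm{Op}^t$ maps $H^{t'}$ to $H^{t'-t}$. Its commutator with a coordinate lies in $\mathrm{Op}^{t-1}$. For $j+t>0$, its kernel is $O(|y-y'|^{-j-t})$ off the diagonal.
- For $l>0$, a compactly supported kernel $J(y,y-y')$ with $|\partial_y^\alpha\partial_v^{\alpha'}J(y,v)|\lesssim|v|^{l-|\alpha'|}$ defines an element of $\mathrm{Op}^{-j-l}$.
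- If an element of $\mathrm{Op}^0$ is invertible on $L^2$, its inverse lies in $\mathrm{Op}^0$. The symbol bounds of the inverse depend only on the original bounds and on the $L^2$ operator norm of the inverse.

Put $a=(m+1)/2$ and $\theta=\chi_1$. In a regular chart, let $\mathsf K_m$ be the operator on $\mathbb R^m$ whose kernel is the restriction of $K$. With $\Delta$ the Laplacian, define

$$S=\theta\,\mathsf K_m\,\theta+(1-\theta)(1-\Delta)^{-a}(1-\theta).$$

**Lemma C.3.**

*(i) $\mathsf K:H^t(\mathcal G)\to H^{t+d+1}(\mathcal G)$ is an isomorphism for every $t$, and $[\mathcal H]^s=H^{ps}$ for $0\le s\le2$.*

*(ii) The operator $\mathsf K'$ with kernel $\kappa(|z-z'|)+|z-z'|$ maps $H^{-p}$ boundedly to $H^{p+2}$.*

*(iii) The operator $\Lambda=S^{-1}$ is symmetric, lies in $\mathrm{Op}^{2a}$, and satisfies $\langle\Lambda v,v\rangle\asymp\|v\|_a^2$. The bounds are uniform over regular charts.*

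*Proof.* In a chart $\Phi$, the function $|\Phi(y)-\Phi(y-v)|$ satisfies the kernel bounds above with $l=1$. Its difference from $|D\Phi(y)v|$ satisfies them with $l=2$. Taylor expansion of $\kappa$ shows that the kernel of $\mathsf K'$ is a smooth function plus a kernel with $l=3$. This proves (ii).

Away from zero, the Fourier transform of $-|v|$ is a positive multiple of $|\xi|^{-d-1}$. So $\mathsf K$ is elliptic of order $-d-1$. It is self-adjoint, and it is injective because $\langle\mathsf K\phi,\phi\rangle\asymp\|\phi\|_{-p}^2$. Hence it is an isomorphism. The density bounds on $\mu$ give $[\mathcal H]^2=\mathsf KL^2=H^{2p}$, and interpolation completes (i).

The same kernel bounds give $S\in\mathrm{Op}^{-2a}$. By the trace and extension theorems,

$$\langle Sv,v\rangle\asymp\|\theta v\|_{-a}^2+\|(1-\theta)v\|_{-a}^2\asymp\|v\|_{-a}^2 .$$

Applying the inversion fact to $(1-\Delta)^{a/2}S(1-\Delta)^{a/2}$ proves (iii). ∎

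## D Bounds for Lagrange Functions

We prove Lemma 5.1. Fix $\phi$ with $\|\phi\|_0=1$ and write $I\mathsf K\phi=\sum_{g\in G}b_gK(\cdot,g)$. The coefficient at $g_0$ is $b_0=\int w\phi$, so it suffices to bound $|b_0|$. Put

$$\omega=\phi-\sum_gb_g\delta_g,\qquad e=\mathsf K\omega=(1-I)\mathsf K\phi .$$

Then $e$ vanishes on $G$, and $\|e\|_{\mathcal H}^2=\int e\phi\le\|e\|_0$. By (1),

$$\|\omega\|_{-p}\asymp\|e\|_{\mathcal H}\lesssim\ell^p,\qquad\|e\|_0\lesssim\ell^{2p}.\tag{11}$$

### D.1 Weighted Positivity

**Proposition D.1.** *We have $|b_0|\lesssim\ell^{d/2}$. Moreover, if $\psi\in\mathcal H$ is supported where $|z-g_0|\asymp R$, with $R\le1$, then*

$$|\omega(\psi)|\lesssim\ell^{d/2}R^{1/2}\|\psi\|_p .\tag{12}$$

*Proof.* Put $g_0$ at the origin of $\mathbb R^D$, and let $\omega'=\omega+b_0\delta_0$ be the restriction of $\omega$ to $\mathcal G\setminus\{0\}$. Lévy's formula

$$\Gamma(z,z')=c_D\int(e^{\mathrm i\xi\cdot z}-1)(e^{-\mathrm i\xi\cdot z'}-1)\,|\xi|^{-D-1}d\xi$$

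shows that $\Gamma$ is positive semidefinite. With Fourier inversion and Cauchy–Schwarz, it also gives, in the order of kernels,

$$f\otimes f\preceq C\|f\|_{p_D}^2\,\Gamma\quad\text{for }f\in H^{p_D}(\mathbb R^D)\text{ with }f(0)=0.\tag{13}$$

Let $\mathcal A^2$ be the integral of (2) against $\omega'\otimes\omega'$. All terms are bounded, since $0\le\Gamma\le2\min\{|z|,|z'|\}$. By the Schur product theorem, each term on the right has a nonnegative integral. In particular, $|\omega'(1)|\le\mathcal A$ and $|\omega'(z/|z|)|\le\mathcal A$.

We now bound $\mathcal A$ using the left side of (2). Since $e(0)=0$ and $\Gamma(\cdot,0)=0$,

$$\int\Gamma(z,z')\,d\omega'(z')=e(z)+\omega(1)|z|-P(z),\qquad P=\mathsf K'\omega-(\mathsf K'\omega)(0).$$

Because $e$ vanishes at every atom of $\omega'$,

$$\tfrac12\mathcal A^2=\int\frac{e\phi}{|z|}+\omega(1)\,\omega'(1)-\omega'\Big(\frac P{|z|}\Big).\tag{14}$$

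For the first term, $|e(z)|\lesssim\ell^p|z|^{1/2}$ by (11). Splitting at $|z|=\ell$ gives

$$\int\frac{e^2}{|z|^2}\lesssim\ell^{2p}\ell^{d-1}+\ell^{-2}\ell^{4p}=2\ell^{2d}.$$

So the first term is $O(\ell^d)$. The second is $O(\ell^p\mathcal A)$.

For the third, Lemma C.3(ii) gives $\|P\|_{p+2}\lesssim\ell^p$. As $H^{p+2}\subset C^2$, we can write $P=v\cdot z+P_2$ with $|v|+\|P_2\|_{p+2}\lesssim\ell^p$ and $|P_2(z)|\lesssim\ell^p|z|^2$. The linear part contributes $O(\ell^p\mathcal A)$. By Lemma C.1,

$$\big\|(\chi_R-\chi_{R/2})P_2/|z|\big\|_p\lesssim\ell^pR^{1/2}.$$

Summing over dyadic $R$ gives $\|P_2/|z|\|_p\lesssim\ell^p$. By (11), this part contributes $O(\ell^{2p})$.

Thus (14) yields $\mathcal A^2\lesssim\ell^d+\ell^p\mathcal A$, so $\mathcal A\lesssim\ell^{d/2}$. The first claim follows from $b_0=\omega'(1)-\omega(1)$.

For (12), extend $\psi$ to $f_1\in H^{p_D}(\mathbb R^D)$ with comparable norm. Let $f_2$ be $|z|$ times an annular cutoff equal to one on the support of $\psi$. Then $\|f_2\|_{p_D}\lesssim R^{1/2}$, both functions vanish at $0$, and $\psi=f_1f_2/|z|$ on $\mathcal G\setminus\{0\}$. By (13) and the Schur product theorem,

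$$\psi\otimes\psi\preceq CR\|\psi\|_p^2\,\frac{\Gamma^2}{|z||z'|}.$$

Integrating against $\omega'\otimes\omega'$ gives (12). ∎

This proves Lemma 5.1(a).

### D.2 Decay Along the Orbit

From now on we assume the hypotheses of Lemma 5.1(b) and work in its chart. Let $Z=(G\cap B_{2r})\cup(\mathbb R^m\setminus B_{2r})$. This set is $h$-dense in $\mathbb R^m$, so $Z\setminus\{0\}$ is $3h$-dense.

Let $\tau\in H^a(\mathbb R^m)$ minimize $\langle\Lambda\tau,\tau\rangle$ subject to $\tau(0)=1$ and $\tau=0$ on $Z\setminus\{0\}$. It is supported in $\overline{B_{2r}}$, and

$$\langle\Lambda\tau,v\rangle=0\quad\text{for every }v\in H^a\text{ vanishing on }Z.\tag{15}$$

**Proposition D.2.** *With $\varpi=(h/q)^{1/2}$,*

$$\|\tau\|_{L^1}\lesssim\varpi h^m,\qquad\|\tau\|_{-m/2}\lesssim\varpi h^m\log\tfrac1h,\qquad\|(1-\chi_{r/16})\tau\|_a\lesssim q^{-1/2}(h/r)^{m+1}.$$

*Proof.* Put $\tau_\alpha=y^\alpha\tau$. We claim that

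$$\|\tau_\alpha\|_a\lesssim q^{-1/2}h^{|\alpha|}\qquad(|\alpha|\le m+1).\tag{16}$$

For $\alpha=0$, compare $\tau$ with a bump of radius $q$. For $\alpha\ne0$, the function $y^\alpha\tau_\alpha$ vanishes on $Z$, so (15) gives $\langle y^\alpha\Lambda\tau,\tau_\alpha\rangle=0$. Expand

$$y^\alpha\Lambda=\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}\Lambda_{\alpha'}\,y^{\alpha-\alpha'},$$

where $\Lambda_0=\Lambda$ and the iterated commutator $\Lambda_{\alpha'}$ lies in $\mathrm{Op}^{2a-|\alpha'|}$. Since $|\alpha'|\le2a$, coercivity and (10) give

$$\|\tau_\alpha\|_a^2\lesssim\sum_{\alpha'\ne0}\|\tau_{\alpha-\alpha'}\|_{a-|\alpha'|/2}\,\|\tau_\alpha\|_{a-|\alpha'|/2}\lesssim\sum_{\alpha'\ne0}h^{|\alpha'|}\|\tau_{\alpha-\alpha'}\|_a\|\tau_\alpha\|_a .$$

Induction proves (16).

Applying (10) once more gives $\|(1+|y|/h)^{m+1}\tau\|_0\lesssim q^{-1/2}h^a=\varpi h^{m/2}$. The $L^1$ bound follows by Cauchy–Schwarz. Splitting frequencies at $1/h$ gives

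$$\|\tau\|_{-m/2}^2\lesssim\|\tau\|_{L^1}^2\log\tfrac1h+h^m\|\tau\|_0^2,$$

which proves the second bound.

Finally, expand $|y|^{2m+2}$ in the monomials $y^{2\alpha}$ with $|\alpha|=m+1$. On the support of $\tau$, this gives $1-\chi_{r/16}=r^{-m-1}\sum_\alpha\Omega_\alpha(y/r)\,y^\alpha$ for fixed smooth $\Omega_\alpha$ supported in $B_8$. Since $\tau_\alpha(0)=0$, the last bound follows from (7) and (16). ∎

### D.3 Proof of Lemma 5.1(b)

Put $\mathcal B=\ell^{d/2}\log(1/h)$. We must show $|b_0|\lesssim\varpi(h/r)^m\mathcal B$.

For $f\in\mathcal H$, define $\mathcal L(f)=\langle\Lambda\tau,\theta f|_{\mathbb R^m}\rangle$. The measure $\pi=\chi_r\sum_gb_g\delta_g$ is supported in $\mathbb R^m\cap B_{2r}$, so $S\pi=\theta\,\mathsf K\pi|_{\mathbb R^m}$. Hence

$$b_0=\pi(\tau)=\mathcal L(\mathsf K\pi)=\mathcal L(\mathsf K(\chi_r\phi))-\mathcal L(F),\qquad F=\mathsf K(\chi_r\omega).$$

**The first term.** The trace theorem and Lemma C.3 give

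$$|\mathcal L(\mathsf K(\chi_r\phi))|\lesssim\|\tau\|_{-m/2}\,\|\mathsf K(\chi_r\phi)\|_{m+1+d/2}\lesssim\|\tau\|_{-m/2}\,\|\chi_r\phi\|_{m-d/2}.$$

By the Sobolev and Hölder inequalities, $\|\chi_r\phi\|_{m-d/2}\lesssim r^{d/2-m}$. Since $r\le\ell$, Proposition D.2 gives the required bound.

**Estimates for $F$.** Write $F=\omega(\chi_r)K(\cdot,0)+F_1$. The cutoff $\chi_r$ differs from a cutoff at unit scale by $O(\log(1/r))$ annular bumps. So (11) and (12) give $|\omega(\chi_r)|\lesssim\mathcal B$.

For $f\in\mathcal H$, we have $\langle F_1,f\rangle_{\mathcal H}=\omega(\chi_r(f-f(0)))$. Split this over the annuli of radii $r,r/2,\dots$ and apply (7) and (12). This gives $\|F_1\|_p\lesssim r^{1/2}\mathcal B$.

Let $U=(1-\chi_{r/4})(F-F(0))$. The derivatives of order $j\ge0$ of $K(z,0)-K(0,0)$ are $O(|z|^{1-j})$. Together with Hölder continuity of $F_1$ and (7), this yields

$$|F(0)|\lesssim\mathcal B,\qquad|U(z)|\lesssim\mathcal B|z|,\qquad\|\chi_{4r}U\|_p\lesssim r^{1/2}\mathcal B.\tag{17}$$

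Next let $E=e-F=\mathsf K((1-\chi_r)\omega)$. For $z\in B_{r/2}$ and $|\alpha|\ge1$, we have $\partial^\alpha E(z)=\omega((1-\chi_r)\partial_z^\alpha K(z,\cdot))$. The part of this test function in the dyadic annulus of radius $R\ge r$ has $H^p$ norm $\lesssim R^{1/2-|\alpha|}$. Use (12) on each annulus and (11) beyond unit scale. This gives

$$|\partial^\alpha E|\lesssim\mathcal Br^{1-|\alpha|}\quad\text{on }B_{r/2}.\tag{18}$$

**The second term.** Since $F(0)=-E(0)$,

$$F=\chi_{r/4}\,e+F(0)-\chi_{r/4}(E-E(0))+U.$$

We apply $\mathcal L$ to the four pieces in turn.

1. The function $\chi_{r/4}e$ vanishes on $Z$. By (15), it contributes zero.

2. The constant contributes $F(0)\langle\tau,\Lambda\theta\rangle=O(\mathcal B\|\tau\|_{L^1})$.

3. Let $v=\chi_{r/4}(E-E(0))|_{\mathbb R^m}$. By (18), $\|v\|_j\lesssim\mathcal Br^{1+m/2-j}$ for integers $j\ge0$. The inequality $\|f\|_{L^\infty}^2\lesssim\|f\|_0\|f\|_m$ on $\mathbb R^m$ gives
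$$\|\Lambda v\|_{L^\infty}^2\lesssim\|v\|_{m+1}\|v\|_{2m+1}\lesssim\mathcal B^2r^{-2m}.$$
This piece contributes $O(\mathcal Br^{-m}\|\tau\|_{L^1})$.

4. Split $\tau=\tau_{\rm in}+\tau_{\rm out}$, with $\tau_{\rm in}=\chi_{r/16}\tau$. Then
$$\mathcal L(U)=\langle\Lambda\tau_{\rm in},\theta U\rangle+\langle\Lambda\tau_{\rm out},\theta(1-\chi_{4r})U\rangle+\langle\Lambda\tau_{\rm out},\chi_{4r}U\rangle .$$
In the first two pairings, the supports satisfy $|y'|\le|y|/2$, where $y'$ is the variable of $\tau$. The kernel bound for $\Lambda$ and (17) therefore bound both by a constant times
$$\|\tau\|_{L^1}\int_{|y|\ge r/4}|y|^{-2m-1}\mathcal B|y|\,dy\lesssim\mathcal Br^{-m}\|\tau\|_{L^1}.$$
By the trace theorem, the third pairing is
$$\lesssim\|\tau_{\rm out}\|_a\|\chi_{4r}U\|_p\lesssim\varpi(h/r)^{m+1/2}\mathcal B .$$

Since $\|\tau\|_{L^1}\lesssim\varpi h^m$, every piece is $O(\varpi(h/r)^m\mathcal B)$. Taking the supremum over $\phi$ proves Lemma 5.1(b). ∎

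## E Discussion on Assumptions

The Laplace kernel has $\kappa(t)=e^{-t}$. Its Hilbert space on $\mathbb R^D$ is $H^{(D+1)/2}$, whose trace on $\mathcal G$ is $H^{(d+1)/2}$.

For the NTK of a fully connected ReLU network with at least two hidden layers, let $\mathcal G\subset S^{D-1}$ contain no antipodal pair. This holds after appending a constant coordinate to the input and normalizing. The Hilbert space on the sphere is $H^{D/2}$ (Bietti and Bach, 2021), and its trace is again $H^{(d+1)/2}$.

Each layer maps an angle $\vartheta$ to $\vartheta'$, where $\cos\vartheta'=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. Here $1-\cos\vartheta'$ equals $\vartheta^2/2$ times an analytic function with value one at zero, so this map is smooth on $[0,\pi)$. The NTK is a polynomial with nonnegative coefficients in the successive values of $\cos\vartheta$ and $1-\vartheta/\pi$, and it involves the latter. It is therefore a smooth function of the distance on $[0,\operatorname{diam}\mathcal G]$, with $\kappa'(0)<0$.
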